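\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\OR}{\mathrm{OR}}

\begin{document}
\title{Series--Parallel Group Testing with\\ $m^{1+o(1)}\log N$ Nonadaptive Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{series--parallel group testing}. A test wires some of $N$ components into a series--parallel network, using each at most once, and reports whether the network conducts. Classical and symmetric group testing use only pure series and pure parallel connections. For large $N$, they need $\Omega(m^2\log N/\log m)$ nonadaptive tests to identify every set of at most $m$ defectives. We show that nesting the two connections removes this quadratic barrier. For $N\ge 2m$ and up to $t$ wrong outcomes, the optimal number of tests is $m^{1+o(1)}(\log N+t)$ as $m\to\infty$. For fixed $k$ and $\varepsilon>0$, networks of depth $2k-1$ already achieve $O(m^{1+1/k+\varepsilon}(\log N+t))$. The codes are obtained by a random construction and can be decoded in time polynomial in $N$ and the number of tests. We also prove a lower bound, superlinear in $m$ for $N\ge m^3$, for tests whose minimal failure sets have bounded size.
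\end{abstract}

\section{Introduction}

In group testing, one looks for at most $m$ defectives among $N$ subjects by examining many subjects at a time~\cite{D43}. A classical test is positive exactly when its pool contains a defective. We consider the nonadaptive combinatorial problem: all $n$ tests are fixed in advance, and their outcomes must determine every admissible defective set.

The designs that solve this problem are the superimposed codes of Kautz and Singleton~\cite{KS64}. Counting shows that about $m\log(N/m)$ tests are necessary, whereas random codes use $O(m^2\log N)$. D'yachkov and Rykov~\cite{DR82} proved that this gap cannot be closed: for large $N$, one needs $\Omega(m^2\log N/\log m)$ tests.

When the subjects are electrical components, a classical test connects a pool in series. Symmetric group testing (SGT)~\cite{SKB71,H84} also connects it in parallel, which gives three possible outcomes. Emad, Shen and Milenkovic~\cite{ESM11} started from the problem of testing circuits by series and parallel connections alone, and developed information-theoretic bounds and superimposed codes for SGT. The advantage they found is a bounded factor. This is unavoidable, since the rate of symmetric disjunct codes is at most twice that of ordinary ones~\cite{DVPS14}.

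More powerful tests can beat the quadratic bound. Threshold tests~\cite{D06} achieve $O(m^{3/2}\log(N/m))$ for a suitable threshold and a known number of defectives~\cite{DJKRS20}. Tests that count defectives up to a cap of $\sqrt m$ achieve $m\,\mathrm{polylog}\,N$~\cite{KP21}. The closest work to ours concerns \emph{monotone encodings}, in which a test may be any monotone Boolean function. These were introduced by Moran, Naor and Segev~\cite{MNS09}, and Alon and Hod~\cite{AH09} showed that their optimal length is $\Theta(m\log(N/m))$. None of these results settles the circuit problem. A physical component occupies only one place in a network, so the network computes a \emph{read-once} formula. Even the majority of three variables is not of this form.

We determine the optimal exponent of $m$ when series and parallel connections may be nested. For $N\ge2m$ and at most $t$ wrong outcomes, the smallest number of tests is
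\[
m^{1+o(1)}(\log N+t),\qquad m\to\infty,
\]
uniformly in $N$ and $t$. The barrier already falls at depth three, where $O(m^{3/2+\varepsilon}\log N)$ noiseless tests suffice for each fixed $\varepsilon>0$.

Our construction borrows three ideas. Passing colliding elements to a later, smaller stage comes from~\cite{MNS09}. Splitting a collision bit by bit comes from tree algorithms for multiple access~\cite{C79}. Isolating subjects at geometrically spaced scales is standard for selectors~\cite{KG85,KP21}. The new step is a recursion that passes collisions on without reading any variable twice, and whose failure probability is exponentially small in $m$.

Section~\ref{sec:model} describes the model. Section~\ref{sec:codes} defines the corresponding codes, states the main result and proves the lower bounds. Section~\ref{sec:construction} gives the construction and the decoder.

\section{Series--Parallel Group Testing}\label{sec:model}

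Suppose that a defective component does not conduct, and call a test positive if its network does not conduct. A series connection fails when at least one of its parts fails, so it acts as $\vee$. A parallel connection fails when all of its parts fail, so it acts as $\wedge$.

We write $[N]=\{1,\dots,N\}$ and take logarithms to base two. Each subject is a Boolean variable, equal to one when the subject is defective. We write $f(S)$ for the value of $f$ when the defective set is $S$.

\begin{defin}
A \emph{series--parallel test}, or simply a \emph{test}, on a finite set $\Omega$ is a formula built from $\vee$ and $\wedge$ gates of any fan-in, in which each element of $\Omega$ occurs at most once. The constant $0$, a plain wire, is also a test. The \emph{depth} is the largest number of gates on a path from a variable to the output. The \emph{width} of a monotone function $f$ is the largest size of a minimal set $S$ with $f(S)=1$.
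\end{defin}

We denote the classical test on a pool $Q$ by $\OR(Q)$, with $\OR(\emptyset)=0$. A symmetric test is determined by two tests of depth one. In the circuit description, these are $\OR(Q)$ and the AND of $Q$. For the ternary addition of~\cite{ESM11}, they are $\OR(Q)$ and $\OR([N]\setminus Q)$.

Tests can be composed. Let $F$ be a test of depth $d$ and width $w$. Replace its variables by tests on pairwise disjoint sets, each of depth at most $d'$ and width at most $w'$. After constants are eliminated, the result is a test of depth at most $d+d'$ and width at most $ww'$.

The following example shows why nesting helps. Suppose that a pool $Q$ contains a subject $x$ and exactly one defective $y\ne x$. Then $\OR(Q)$ says nothing about $x$. Split $Q$ into parts $Q_0\ni x$ and $Q_1\ni y$, and put the two series strings in parallel:
\begin{equation}\label{eq:example}
g_Q=\OR(Q_0)\wedge\OR(Q_1).
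\end{equation}
This network reveals the state of $x$, precisely because $y$ is defective. Moreover, such a network is negative on every pool with at most one defective. If we partition the subjects into many pools, only a few of the networks $g_Q$ fail. They can then serve as the subjects of a problem with fewer defectives.

\section{Series--Parallel Superimposed Codes}\label{sec:codes}

\begin{defin}
A list of tests $f_1,\dots,f_n$ on $[N]$ is an \emph{$(m,t)$-separable code} of length $n$ if the vectors $(f_1(\mathcal D),\dots,f_n(\mathcal D))$, for distinct sets $\mathcal D\subseteq[N]$ of size at most $m$, are at Hamming distance at least $2t+1$.
\end{defin}

Let $n(N,m,t)$ be the smallest length of such a code. The corresponding rate is
\[
R(m)=\limsup_{N\to\infty}\frac{\log N}{n(N,m,0)}.
\]

\subsection{Bounds on the Length of Series--Parallel Codes}

\begin{theorem}[Optimal Exponent]\label{thm:main}
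For $N\ge2m$ and $t\ge0$,
\begin{equation}\label{eq:lower}
n(N,m,t)\ge\max\{m\log(N/m),\,(2t+1)m\}.
\end{equation}
As $m\to\infty$, uniformly in $N\ge2m$ and $t\ge0$,
\begin{equation}\label{eq:upper}
\frac{n(N,m,t)}{m(\log N+t)}\le 2^{(4+o(1))\sqrt{\log m\,\log\log m}}.
\end{equation}
Hence $n(N,m,t)=m^{1+o(1)}(\log N+t)$ in this range, and $R(m)=m^{-1-o(1)}$.
\end{theorem}

\begin{IEEEproof}
Distinct sets have distinct outcomes, so $2^n\ge\binom Nm\ge(N/m)^m$. Next, take a chain of sets of sizes $0,1,\dots,m$. Each test changes its value at most once along the chain, while each of the $m$ steps changes at least $2t+1$ tests. This proves~\eqref{eq:lower}.

For~\eqref{eq:upper}, apply Theorem~\ref{thm:code} of Section~\ref{sec:construction} with $s=1$ and $k=\lceil\sqrt{\log m/\log\log m}\,\rceil$. The logarithm of the left side of~\eqref{eq:upper} is then at most
\[
(2k+1)\log(C\log m)+\frac{2\log m}{k+1},
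\]
which equals $(4+o(1))\sqrt{\log m\log\log m}$. The final claims follow because $\log N\le(1+\log m)\log(N/m)$ for $N\ge2m$.
\end{IEEEproof}

\begin{remark}
Codes of depth one have rate $O(\log m/m^2)$, even if series and parallel tests use unrelated pools. To see this, we may assume $n\le N/2$. Delete one subject from each AND test, so that all AND tests vanish on the remaining subjects. At least $N/2$ subjects remain. For any set $S$ of at most $m-1$ of them and any further one $x$, some OR test contains $x$ and avoids $S$. The OR tests therefore form an $(m-1)$-disjunct code, and such codes have rate $O(\log m/m^2)$~\cite{DR82}.
\end{remark}

\subsection{Bounds on the Length of Codes of Bounded Width}

The tests that give~\eqref{eq:upper} have width $m^{o(1)}$. The next theorem shows that no fixed width suffices, for instance when $N=m^3$. It does not require the tests to be read-once.

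\begin{theorem}[Lower Bound]\label{thm:width}
Let $w\ge1$ and $N\ge m\ge2^{w+2}$. Let $f_1,\dots,f_n$ be monotone Boolean functions of width at most $w$ that distinguish all subsets of $[N]$ of size at most $m$. Then
\[
n\ge\min\left\{\frac N{2w},\ \frac{m^{1+1/w}}{256\,w^2\log m}\right\}.
\]
\end{theorem}

\begin{IEEEproof}
We may assume $n\le N/(2w)$ and $n\le m^2$. Restrict the functions to a set $U$ of $u=2wn\le m^3$ subjects. For each $f_j$ that is not identically zero on $U$, fix $W_j\subseteq U$ with $|W_j|\le w$ and $f_j(W_j)=1$. At least $wn$ subjects of $U$ belong to no $W_j$.

Let $I_p(j,x)$ be the probability that $f_j(X)\ne f_j(X\cup\{x\})$, where $X$ contains each element of $U\setminus\{x\}$ independently with probability $p$. By the Margulis--Russo formula~\cite[Sec.~8.4]{O14}, $\sum_{x\in U}I_p(j,x)$ is the derivative in $p$ of the probability that $f_j=1$ on a $p$-random subset of $U$. Its integral over $[0,1]$ is therefore at most one.

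Put $p_0=(4/m)^{1/w}\le1/2$. Some $p\in[p_0,2p_0]$ satisfies $\sum_{j,x}I_p(j,x)\le n/p_0$. Hence some $x$ outside all the $W_j$ satisfies
\begin{equation}\label{eq:influence}
\sum_j I_p(j,x)\le\frac1{wp_0}.
\end{equation}

Fix these $p$ and $x$. Consider the pairs $(j,T)$ with $T\subseteq U\setminus\{x\}$ and $|T|\le w-1$. There are at most $nu^{w-1}\le m^{3w}/2$ of them. Call a pair \emph{heavy} if $\Pr[f_j(X\cup T)=1]\ge1/2$.

Let $Y$ be the union of $r=\lceil3w\log m\rceil$ independent copies of $X$. With probability at least $1/2$, every heavy pair has $f_j(Y\cup T)=1$. With probability greater than $1/2$, Markov's inequality gives
\[
|Y|\le2rpu\le32w^2p_0n\log m.
\]
Fix $Y$ with both properties.

Let $J$ be the set of $j$ for which some pair $(j,T)$ is not heavy and has $f_j(T\cup\{x\})=1$. For such a pair,
\begin{align*}
I_p(j,x)&\ge\Pr[T\subseteq X,\ f_j(X)=0]\\
&=p^{|T|}\Pr[f_j(X\cup T)=0]\ge p_0^{w-1}/2.
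\end{align*}
By~\eqref{eq:influence}, $w|J|\le2p_0^{-w}=m/2$.

Let $S=Y\cup\bigcup_{j\in J}W_j$, and note that $x\notin S$. Suppose that $f_j(S)=0$ and $f_j(S\cup\{x\})=1$. Then $f_j(T\cup\{x\})=1$ for some $T\subseteq S$ of size at most $w-1$. If $(j,T)$ is heavy, then $f_j(S)\ge f_j(Y\cup T)=1$. Otherwise $j\in J$, and $f_j(S)\ge f_j(W_j)=1$. Both cases contradict $f_j(S)=0$.

Thus $S$ and $S\cup\{x\}$ have the same outcomes, which forces $|S|\ge m$. It follows that $m/2\le32w^2p_0n\log m$. Since $p_0\le4m^{-1/w}$, the theorem follows.
\end{IEEEproof}

\section{Construction of Series--Parallel Superimposed Codes}\label{sec:construction}

Throughout this section we fix an integer $s\ge1$. The parallel connections will have $s+1$ branches, so~\eqref{eq:example} is the case $s=1$. Put
\[
\gamma_k=\frac{s+1}{sk+1},\qquad \Lambda_m=(16\log m+48)^{s+1}.
\]

\subsection{Detecting One Additional Defective}

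\begin{defin}
For $x\notin S$, a test $f$ \emph{detects $x$ over $S$} if $f(S)=0$ and $f(S\cup\{x\})=1$. An \emph{$m$-probe} on $\Omega$ is a random list of tests on $\Omega$ with the following property. For every $S\subseteq\Omega$ of size at most $m$ and every $x\in\Omega\setminus S$, the probability that no test in the list detects $x$ over $S$ is at most $2^{-m}$.
\end{defin}

\begin{theorem}\label{thm:probe}
Let $k\ge1$, and let $m\ge1$ be a power of two. On every finite set $\Omega$ there is an $m$-probe with at most $\Lambda_m^k\,m^{1+\gamma_k}$ tests, each of depth at most $2k-1$ and width at most $(s+1)^{k-1}$.
\end{theorem}

\begin{IEEEproof}
We use induction on $k$. For $k=1$, we have $\gamma_1=1$. Take $6m^2$ independent classical tests, each containing every subject independently with probability $1/(m+1)$. One such test detects $x$ over $S$ with probability at least $1/(e(m+1))\ge1/(6m)$. All of them fail with probability at most $e^{-m}$.

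Now let $k\ge2$, and set
\begin{align*}
\sigma&=\frac s{sk+1},& h&=2^{\lceil\sigma\log m\rceil},\\
b&=2\log m+6,& B&=\lceil m(32h)^{1/s}\rceil.
\end{align*}
Then $m^\sigma\le h\le\min\{m,2m^\sigma\}$ and $\Lambda_m=(8b)^{s+1}$. Also,
\begin{equation}\label{eq:exponents}
\sigma(1+1/s)=\gamma_k=(1-\sigma)\gamma_{k-1}.
\end{equation}

\emph{The random maps.} Take a forest of $16h$ complete binary trees, each with $m/h$ leaves. It has $16m$ leaves and fewer than $32m$ nodes. Let $m_v$ be the number of leaves in the subtree rooted at the node $v$. This is a power of two.

For every node $v$, choose a map $\varphi_v:\Omega\to\{0,1\}^b$. For every root $v$, also choose a map $\pi_v:\Omega\to[B]$, and put $s_v=s$. All of these maps are uniformly random and independent. For a node $v$ with parent $v'$, put $\pi_v=\varphi_{v'}$ and $s_v=1$.

\emph{The tests.} A \emph{pattern} of length $j\ge0$ consists of positions $1\le p_1<\dots<p_j\le b$ and bits $c_1,\dots,c_j$. A string \emph{matches entry $i$} if its bit in position $p_i$ is $c_i$. There are at most $(2b)^j$ patterns of length $j$. The probe has two kinds of tests.

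(a) \emph{Direct tests.} Take any root $v$, any $a\in[B]$ and any pattern of length less than $s$. Include the OR of all $y$ such that $\pi_v(y)=a$ and $\varphi_v(y)$ matches every entry.

(b) \emph{Nested tests.} Take any node $v$ and any pattern of length $s_v$. Partition $\Omega$ into \emph{blocks} according to the value $\pi_v(y)$ together with the first $p_1-1$ bits of $\varphi_v(y)$. Split each block $Q$ into parts $Q_0,\dots,Q_{s_v}$. Here $y\in Q_0$ if $\varphi_v(y)$ matches every entry, and $y\in Q_i$ if $i$ is the first entry that it does not match. Define
\begin{equation}\label{eq:gate}
g_Q=\OR(Q_0)\wedge\OR(Q_1)\wedge\dots\wedge\OR(Q_{s_v}).
\end{equation}
By the case $k-1$, there is an $m_v$-probe on the set of blocks. Draw it, substitute $g_Q$ for each variable $Q$, and include the resulting tests. Given the maps, these probes are drawn independently for all nodes and patterns.

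The blocks are disjoint, as are the parts of each block. Every nested test is therefore read-once, with depth at most $(2k-3)+2$ and width at most $(s+1)^{k-2}(s+1)$.

\emph{The number of tests.} We have $16h\le32m^\sigma$ and $B\le128m^{1+\sigma/s}$. By~\eqref{eq:exponents}, the number of direct tests is at most
\[
16hB(2b)^s\le2^{12}(2b)^sm^{1+\gamma_k}.
\]
Since $m_v\le m^{1-\sigma}$, each probe drawn at $v$ has at most $\Lambda_m^{k-1}m_v\,m^{\gamma_k}$ tests. The forest has at most $b/2$ levels, and the numbers $m_v$ on each level sum to $16m$. Thus $\sum_vm_v\le8bm$, and the total number of tests is at most
\[
(2b)^s\left(2^{12}+8b\Lambda_m^{k-1}\right)m^{1+\gamma_k}.
\]
As $\Lambda_m\ge48^2>2^{11}$, the sum in parentheses is at most $9b\Lambda_m^{k-1}$. The required bound follows from $9b(2b)^s\le\Lambda_m$.

\emph{The failure probability.} Fix $S$ with $|S|\le m$ and $x\notin S$, and let $A=S\cup\{x\}$. For a map $\psi$, let $\nu_r(\psi)$ be the largest number of pairwise disjoint $(r+1)$-subsets of $A$ on each of which $\psi$ is constant. The \emph{load} of a node $v$ is $\ell_v=\nu_{s_v}(\pi_v)$.

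Call $v$ \emph{isolating} if $\varphi_v(x)\notin\varphi_v(S)$. Call it \emph{first} if it is isolating and none of its proper ancestors is.

\begin{lemma}\label{lem:local}
Let $v$ be a first node. Either a direct test detects $x$ over $S$, or some pattern of length $s_v$ has the following two properties at $v$.
\begin{itemize}
\item For the block $Q$ containing $x$, the test $g_Q$ detects $x$ over $S$.
\item At most $\ell_v$ blocks $Q'$ satisfy $g_{Q'}(S)=1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $Y=\{y\in S:\pi_v(y)=\pi_v(x)\}$. For $y\in Y$, let $\delta(y)$ be the first position where $\varphi_v(y)$ and $\varphi_v(x)$ differ. It exists because $v$ is isolating. Put $\Delta=\{\delta(y):y\in Y\}$. If $v$ is not a root, then its parent is not isolating, so $Y\ne\emptyset$ and $|\Delta|\ge1=s_v$.

Suppose that $|\Delta|<s_v$, so that $v$ is a root. Take the pattern that records the bits of $\varphi_v(x)$ in the positions $\Delta$. Its direct test with $a=\pi_v(x)$ contains $x$ and no element of $S$.

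Otherwise, let $p_1<\dots<p_{s_v}$ be the $s_v$ largest elements of $\Delta$. Take the pattern that records the bits of $\varphi_v(x)$ in these positions, and let $Q$ be the block of $x$. Then $x\in Q_0$. The set $S\cap Q$ consists of the $y\in Y$ with $\delta(y)\ge p_1$. Each of them has $\delta(y)=p_i$ for some $i$, and then lies in $Q_i$. So $S$ misses $Q_0$ and meets each of $Q_1,\dots,Q_{s_v}$. This gives the first property.

Finally, a block $Q'$ with $g_{Q'}(S)=1$ contains at least $s_v+1$ elements of $S$, all with the same value of $\pi_v$. The blocks are disjoint, so at most $\ell_v$ of them are of this kind.
\end{IEEEproof}

\begin{lemma}\label{lem:collisions}
Let
\[
Z=\sum_{v\text{ a root}}\nu_s(\pi_v)+\sum_v\nu_1(\varphi_v).
\]
Then $\Pr[Z\ge4m]\le4^{-m}$.
\end{lemma}

\begin{IEEEproof}
We use the disjointness argument of Erd\H{o}s and Tetali~\cite{ET90}. Consider the events that a given root map $\pi_v$ is constant on a given $(s+1)$-subset of $A$, and the events that a given $\varphi_v$ is constant on a given pair in $A$. Since $\binom{m+1}{r+1}\le m^{r+1}$ for $r\ge1$, their probabilities sum to at most
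\[
16h\,m^{s+1}B^{-s}+32m\cdot m^2\,2^{-b}\le\frac m2+\frac m2=m.
\]
If $Z\ge4m$, then some $4m$ of these events occur, with disjoint subsets whenever the map is the same. The events in such a collection are independent. Summing over unordered collections gives
\[
\Pr[Z\ge4m]\le\frac{m^{4m}}{(4m)!}\le\left(\frac e4\right)^{4m}\le4^{-m}.
\]
\end{IEEEproof}

Now fix maps with $Z<4m$. A leaf $v$ that is not isolating has $\nu_1(\varphi_v)\ge1$, so more than $12m$ leaves are isolating. Each of them lies in the subtree of a first node. Hence
\[
\sum_{v\text{ first}}m_v>12m.
\]
Each map $\varphi_{v'}$ serves as $\pi_v$ for at most two nodes $v$, so $\sum_v\ell_v\le2Z<8m$. Call a first node \emph{good} if $\ell_v\le m_v$. The other first nodes have $m_v<\ell_v$, and therefore
\begin{equation}\label{eq:good}
\sum_{v\text{ good}}m_v>12m-8m=4m.
\end{equation}

Suppose that no direct test detects $x$ over $S$. For each good $v$, take the pattern given by Lemma~\ref{lem:local}, which depends only on the maps, $S$ and $x$. Let $Q$ be the block of $x$, and let $S'$ be the set of blocks $Q'$ with $g_{Q'}(S)=1$. Then $|S'|\le m_v$ and $Q\notin S'$. Adding $x$ to $S$ changes this set of blocks from $S'$ to $S'\cup\{Q\}$.

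The probe drawn for this node and pattern detects $Q$ over $S'$, except with probability at most $2^{-m_v}$. When it does, a nested test detects $x$ over $S$. By independence and~\eqref{eq:good}, all good nodes fail with probability at most $2^{-4m}$. With Lemma~\ref{lem:collisions}, the total failure probability is at most $4^{-m}+16^{-m}\le2^{-m}$. This proves Theorem~\ref{thm:probe}.
\end{IEEEproof}

\subsection{Reconstruction in the Presence of Errors}

A probe only distinguishes sets that differ in one element. To handle arbitrary sets, we run probes inside pools that contain a single undecided subject.

\begin{theorem}[Upper Bound]\label{thm:code}
There is an absolute constant $C$ with the following property. For all integers $k,s\ge1$, $m\ge2$, $N\ge2m$ and $t\ge0$, there is an $(m,t)$-separable code on $[N]$ of length
\begin{equation}\label{eq:length}
n\le(C\log m)^{(s+1)k+1}\,m^{1+\frac{s+1}{sk+1}}\,(\log N+t),
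\end{equation}
whose tests have depth at most $2k-1$ and width at most $(s+1)^{k-1}$. Every set of at most $m$ defectives can be recovered in $O(mnN)$ operations, provided that at most $t$ outcomes are wrong.
\end{theorem}

\begin{IEEEproof}
Round $m$ up to a power of two. This only affects $C$, as the argument below needs no condition on $N$ beyond $N\ge4$. Let
\[
L=16\left(\lceil\log(N+1)\rceil+t\right).
\]
For each $d\in\{1,2,4,\dots,2m\}$, choose $L$ independent uniformly random maps $[N]\to[64d]$. Their fibers, counted with multiplicity, are the $64dL$ \emph{pools of scale $d$}. Every subject lies in exactly $L$ of them.

On each pool of scale $d$, draw an independent $(8m/d)$-probe from Theorem~\ref{thm:probe}. The code consists of these probes and the tests $\OR(Q)$ for all pools $Q$ of scale $2m$. Its length is at most
\begin{align*}
&128mL+\sum_d64dL\,\Lambda_{8m}^k(8m/d)^{1+\gamma_k}\\
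&\quad\le128mL+512(\log m+2)\,mL\,\Lambda_{8m}^k(8m)^{\gamma_k}.
\end{align*}
Since $\gamma_k\le1$, this gives~\eqref{eq:length}.

For a set $V$ with $1\le|V|\le2m$, the \emph{scale of $V$} is the least power of two $d\ge|V|$. A pool of this scale is \emph{private} for $V$ if it contains exactly one element of $V$.

\begin{lemma}\label{lem:private}
With probability at least $1-1/N$, every set $V$ with $1\le|V|\le2m$ has more than $3L|V|/4$ private pools.
\end{lemma}

\begin{IEEEproof}
Let $|V|=\rho$. Reveal, one at a time, the $L\rho$ values taken on $V$ by the maps of its scale. Each value repeats an earlier value of the same map with conditional probability at most $1/64$. For $j=L\rho/8$, the probability of at least $j$ repetitions is at most
\[
\binom{8j}j64^{-j}\le(e/8)^j\le2^{-j}\le(N+1)^{-2\rho}.
\]
The sum over all $V$ is at most $\sum_{\rho\ge1}(N+1)^{-\rho}=1/N$. A pool with $a\ge2$ elements of $V$ accounts for $a-1\ge a/2$ repetitions. So if there are fewer than $j$ repetitions, fewer than $L\rho/4$ of the $L\rho$ incidences between $V$ and its pools involve pools that are not private.
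\end{IEEEproof}

Fix pools with this property.

\begin{lemma}\label{lem:resolve}
With probability at least $1-1/N$ over the probes, the following holds for all disjoint $P,V\subseteq[N]$ with $|P|\le m$ and $1\le|V|\le2m$. There are an element $x\in V$ and $2t+1$ tests of the code that detect $x$ over $P$ and contain no other element of $V$.
\end{lemma}

\begin{IEEEproof}
Let $V$ have size $\rho$ and scale $d<2\rho$, and put $M=8m/d\ge4$. At most $Lm/M=Ld/8<L\rho/4$ pools of scale $d$ contain more than $M$ elements of $P$. We can therefore fix $q=L\rho/2$ private pools, each containing at most $M$ elements of $P$.

On each such pool $Q$, the probe detects the element of $V\cap Q$ over $P\cap Q$, and hence over $P$, except with probability at most $2^{-M}$. These probes are independent. The probability that at least half of them fail is at most
\[
2^q2^{-Mq/2}\le2^{-Mq/4}\le2^{-mL/2}\le(N+1)^{-8m}.
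\]
There are at most $(N+1)^{3m}$ pairs $(P,V)$. So with probability at least $1-1/N$, more than $L\rho/4$ of the chosen probes succeed for every pair. Some $x\in V$ is then detected in at least $L/4\ge2t+1$ private pools.
\end{IEEEproof}

Both lemmas hold with probability at least $1-2/N>0$. Fix a code for which they do. Let $\mathcal D$ be the defective set, with $|\mathcal D|\le m$, and suppose that at most $t$ outcomes are wrong. The decoder has two steps.

\emph{Step 1.} Call a subject a \emph{candidate} if at most $t$ of the tests $\OR(Q)$ on its $L$ pools of scale $2m$ are reported negative. Every defective is a candidate.

There are fewer than $2m$ candidates. Otherwise, choose a set $V\supseteq\mathcal D$ of exactly $2m$ candidates. By Lemma~\ref{lem:private}, fewer than $Lm/2$ of its incidences involve pools that are not private. Since $|V\setminus\mathcal D|\ge m$, some $x\in V\setminus\mathcal D$ lies in more than $L/2$ private pools. These pools contain no defective, so more than $L/2-t\ge t$ of them are reported negative. This contradicts the choice of $x$ as a candidate.

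\emph{Step 2.} Start with $P=\emptyset$ and with $V$ equal to the set of candidates. We keep $P$ and $V$ disjoint and maintain
\[
P\subseteq\mathcal D\subseteq P\cup V.
\]
While $V\ne\emptyset$, find $x$ and $2t+1$ tests as in Lemma~\ref{lem:resolve}. None of these tests contains another element of $V$. Each of them therefore has the true outcome $f(P\cup\{x\})=1$ if $x\in\mathcal D$, and $f(P)=0$ otherwise. The majority of the reported outcomes determines whether $x$ is defective. Remove $x$ from $V$, and add it to $P$ if it is defective. When $V$ is empty, $P=\mathcal D$.

There are fewer than $2m$ rounds. In each round it suffices to scan every test for elements of $V$ and to evaluate it at most twice. After gates of fan-in one are removed, a test has size $O(N)$, so decoding takes $O(mnN)$ operations. Since the decoder corrects any $t$ errors, the code is $(m,t)$-separable.
\end{IEEEproof}

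\begin{remark}
For fixed $k$ and $\varepsilon>0$, a large constant $s$ gives length $O(m^{1+1/k+\varepsilon}(\log N+t))$ at depth $2k-1$ and constant width. The simplest new case is $k=2$, $s=1$. Its tests are classical tests and series connections of networks of the form~\eqref{eq:example}, and its noiseless length is $O(m^{5/3}\log^5m\,\log N)$.
\end{remark}

\begin{remark}
The codes can be made symmetric in the two states of a component. Interchanging series and parallel connections turns $f(\mathcal D)$ into $1-f([N]\setminus\mathcal D)$. The resulting code identifies up to $m$ \emph{working} components. If $N>2m$, we can tell which of the two cases holds by testing $2m+1$ components individually, $2t+1$ times each. Thus $2n+(2m+1)(2t+1)$ tests handle both cases at once.
\end{remark}

Compared with the symmetric codes of~\cite{ESM11}, nested networks raise the rate from $O(\log m/m^2)$ to $m^{-1-o(1)}$ with the same two connections. Our construction is not explicit. We also do not know whether depth two breaks the quadratic barrier, whether the exponent $1+1/k$ is optimal at depth $2k-1$, or whether the factor $m^{o(1)}$ can be replaced by a constant.

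\end{document}
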